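# A Polynomial-Time Approximation Scheme for Multiple Product Capacitated Lot Sizing with Stationary Costs, Comparable Capacities and a Common Forecast Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the capacitated lot size problem with arbitrarily many products and periods, product-specific stationary set-up and holding costs, and no backorders or set-up times. It has no polynomial-time approximation scheme unless P = NP, even with constant capacity. We show that one random factor multiplying all demands removes this obstacle. For fixed ε and a fixed bound on the ratio of the capacities, we give a polynomial algorithm whose plan is always exactly feasible. The plan is within 1+ε of optimal for all factors in [1,2] outside a set of measure ε. The main step is a polynomial-time scheme for arbitrary data that uses overtime of at most ε times the largest capacity. Neither stationarity nor the bound on the capacity ratio can simply be dropped.

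**Key words:** Lot size problem, approximation schemes, forecast errors, smoothed analysis, computational complexity.

## 1. Introduction

The subject of this paper is the multiple product capacitated lot size problem:

$$
\begin{aligned}
\text{(MP)}\quad v^*=\text{Min}\ &\sum_{i=1}^N\sum_{t=1}^T\big[s_i\,\mathbf 1(X_{it}>0)+h_iI_{it}\big]\\
\text{s.t.}\ \ &I_{i,t-1}+X_{it}-I_{it}=d_{it}&&\text{all } i,t\\
&\textstyle\sum_i X_{it}\le C_t&&\text{all } t\\
&X_{it},I_{it}\ge0,\quad I_{i0}=I_{iT}=0
\end{aligned}
$$

where:

- $X_{it},I_{it},d_{it}$ = production, ending inventory and demand of product $i$ in period $t$,
- $s_i,h_i$ = set-up cost and unit holding cost of product $i$,
- $C_t$ = capacity in period $t$, and $C=\max_tC_t$.

The data are nonnegative rationals of total binary length $n$. A *plan* satisfies all constraints except possibly the capacities. Its *load* in period $t$ is $\sum_iX_{it}$.

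For one product, Bitran and Matsuo [4] argued that forecast errors justify rounding the demands, and they bounded the resulting loss. They expected the approach to extend to many products. We prove a precise form of that expectation. Let (MP$_\theta$) be the problem with demands $\theta d_{it}$, and let $v(\theta)$ be its optimal value.

**Theorem 1:** Fix $\varepsilon>0$ and $m\ge1$. There is a deterministic polynomial-time algorithm that returns a feasible plan for every feasible instance with $\min_tC_t\ge C/m$, and has the following property. For each such instance there is a union $E$ of intervals of total length at most $\varepsilon$ such that, on every feasible (MP$_\theta$) with rational $\theta\in[1,2]\setminus E$, the plan costs at most $(1+\varepsilon)v(\theta)$.

The algorithm is not told $\theta$. It uses no extra capacity, and it is compared with the optimum of the instance it receives. If the common forecast error $\theta$ has density at most $\phi$ on $[1,2]$, it falls in $E$ with probability at most $\phi\varepsilon$.

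Most of the work goes into a statement that needs no assumption on the data.

**Theorem 2:** For fixed $\varepsilon>0$ and every feasible instance of (MP), a plan with loads at most $C_t+\varepsilon C$ and cost at most $(1+\varepsilon)v^*$ can be found in deterministic polynomial time.

The next result explains the restrictions in Theorem 1.

**Theorem 3:** There is an $\varepsilon_0>0$ such that finding a plan of cost at most $(1+\varepsilon_0)v^*$ is NP-hard in each of these cases:

(a) capacity is constant and must be respected;

(b) $s_i=1$, $h_i=0$, capacities are unrestricted, and loads up to $1.05C_t$ are allowed;

(c) capacity is constant, $h_i=0$, set-up costs $s_{it}\in\{1,2\}$ vary with time, and loads up to $1.05C$ are allowed.

### Approximation Problems

We pass through three problems. In (JP), each product's demand is cut into short jobs. In (RP), cumulative demands are rounded up, as in [4], so that a job consists of a small head and a bounded number of equal batches. Finally, (RP) is separated into band problems (BP$_k$), each of which sees only one range of costs per unit.

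Section 2 reviews earlier work. Section 3 relates (MP), (JP) and (RP). Section 4 bounds the error of the separation into bands, and section 5 solves the band problems and proves Theorem 2. Section 6 proves Theorems 1 and 3.

We scale quantities so that $C=1$. *Overtime* $\beta$ means loads at most $C_t+\beta$. Products without demand are deleted, and units are consumed in the order they are made. The *due date* of a unit is the period of the demand it serves.

In sections 3 to 5, $B=1/\varepsilon$ is a sufficiently large integer, and we prove Theorem 2 with $O(\varepsilon)$ in place of $\varepsilon$. The symbol $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides functions of $\varepsilon$. All overtimes there are $O(\varepsilon)$, so all loads are at most 2.

## 2. Brief Review of the Literature

**(i) One product.** Wagner and Whitin [22] solved the uncapacitated problem. Van Hoesel and Wagelmans [21] gave a fully polynomial approximation scheme for the capacitated one.

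**(ii) Joint set-up costs.** When one set-up serves all products, Levi et al. [15] obtained ratio 2 for constant capacity, and Li [16] obtained ratio 10 in general.

**(iii) Product-specific set-up costs.** This problem is strongly NP-hard [6]. Manne's linear program [17] leaves at most $T$ products fractional, and Bitran and Matsuo [5] bounded its error in terms of the data. Federgruen et al. [8] analyzed interval heuristics whose guarantees require bounds on the parameters.

Chen, Li and Liang [7] studied fixed charge transportation, which includes (MP) when all demand falls in the last period. They obtained ratio 2 when holding costs vanish, and ratio $O(1/\varepsilon)$ when constraints may be violated by a factor $1\pm\varepsilon$. They also excluded an approximation scheme for a special case of (MP) by a randomized reduction. We know of no published approximation scheme in the setting of Theorem 1 or 2.

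**(iv) Techniques.** We use linear grouping [9], shifting [12], approximate Pareto sets [18], and hierarchical dynamic programs like those for flow time [2, 13]. Theorem 1 is a one-parameter smoothed analysis in the spirit of [20]. Young [23] turned extra resources into a guarantee for most resource levels in paging. Our version of that step uses the argument of Borel's growth lemma [11].

Two standard tools recur. The first is *Hall's condition*. Demands with interval windows can be met fractionally if every interval has enough supply for the demands whose windows it contains. The second is rounding in the manner of [3].

**Proposition 2.1:** Suppose each of several objects has a probability distribution over choices. Each choice has a cost and a nonnegative vector with coordinate sum at most $\eta$. In polynomial time we can select one choice from each support so that the total cost is at most its expectation and each coordinate total exceeds its expectation by at most $2\eta$.

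**Proof:** Minimize cost over the distributions, bounding each coordinate by its expectation. At a vertex, fix the integral variables. If $F>0$ variables are fractional, at most $F/2$ objects are undecided, so at least $F/2$ coordinate constraints remain. In one of them the coefficients of the fractional variables sum to at most $2\eta$. Delete it and repeat. ∎

## 3. Relation Between (MP), (JP) and (RP)

### Cutting products into jobs

Let $X^0$ be a feasible plan of least holding cost $H$, and let $v_0=\max\{H,\max_i s_i\}\le v^*$. If $v_0=0$, then $X^0$ is optimal. Otherwise raise every $s_i$ to at least $\varepsilon v_0/(NT)$ and every $h_i$ to at least $\varepsilon v_0/T^2$. This adds at most $2\varepsilon v_0$ to the cost of any plan. Choose a quantum $\kappa\le1$ that divides all demands and satisfies $h_i\kappa T\le\varepsilon s_i$ for all $i$.

We omit the product index. A *segment* $J$ is a run of consecutive quanta of one product's demand. It has:

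- volume $p$, first due date $f$ and last due date $b$;
- holding cost $g$ in $X^0$;
- optimal cost $w$ when produced alone without capacities;
- spread $\Phi=h\sum_{t<b}(\text{volume of $J$ due by } t)$.

Put $M=4B^2(2B^2)^{4B^2+1}$. We call $J$:

- *regular* if $p\le B$, $g\le Bs$, $w\le Bs$ and $\Phi\le Ms$;
- *costly* if $\max\{p,g/s,w/s\}\ge B-1$;
- *idle* if $h(\tau-f)\cdot(\text{volume of $J$ due at or after }\tau)\le s$ for all $\tau$;
- *closed* if it ends the product, or if there are reals $t$ and $\Delta>0$ such that, with $y=\varepsilon s/(h\Delta)$:
  - (C1) at least $By$ units of $J$ are due in $[t-\Delta,t]$, and the quantum after $J$ is due by $t$;
  - (C2) at most $2y$ units after $J$ are due by $t+B^2\Delta$.

**Proposition 3.1:** All demand can be partitioned in polynomial time into regular segments, each costly or closed.

**Proof:** Take the longest initial segment $J$ of the remaining demand with $p\le B$, $g\le Bs$ and $w\le Bs$. It is costly or ends the product. Suppose $\Phi>Ms$. We find a closed initial part of $J$ with an earlier last due date, so at most $T$ repetitions make $J$ regular.

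An optimal uncapacitated plan for $J$ has at most $B$ lots. One of them, of volume $X$ in period $\tau$, therefore satisfies $hX(b-\tau)>Ms/B$. Put
$$\Delta_k=(2B^2)^k\,\frac{4Bs}{hX},\qquad y_k=\frac{\varepsilon s}{h\Delta_k}.$$
Then $\tau+\Delta_{4B^2+1}<b$. Since holding costs are at most $Bs$, at least $3X/4=3B^2y_0$ units of the lot are due in $[\tau,\tau+\Delta_0]$.

Let $0\le k\le4B^2$, and suppose more than $y_k$ units are due in $(\tau+\Delta_k,\tau+\Delta_{k+1}]$. Then the plan has a set-up in $(\tau+\Delta_k/2,\tau+\Delta_{k+1}]$, or pays at least $\varepsilon s/2$ to hold these units. This happens for at most $2B+2B^2$ values of $k$.

Take any other $k$, and set $\Delta=\Delta_k$ and $t=\tau+\Delta$. End $J$ one quantum before the end of the demand due by $t$. Since $\kappa\le y_k$, (C1) and (C2) hold.

Each product has $O(T)$ segments that were shortened or have $w\ge(B-1)s$. Total volume is at most $T$ and $\sum g\le2v_0$, so there are $O(NT)$ segments in all. ∎

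Scan the segments of each product in order. The first is a *job*, and so is the successor of a job that is not closed. After a closed job, merge the longest run, possibly empty, of closed segments whose union is idle into one *idle piece*. The next segment is again a job. Idle pieces are closed.

Problem (JP) is (MP) with every job treated as a separate product and the idle pieces deleted. Let $v_J$ be its optimal value and $n_J$ the number of jobs.

**Proposition 3.2:** We have $v_J=O(v^*)$. A plan for (JP) with overtime $O(\varepsilon)$ and cost at most $v_J+O(\varepsilon)v^*$ yields a plan for (MP) with overtime $O(\varepsilon)$ and cost at most $(1+O(\varepsilon))v^*$.

**Proof:** Let $S$ be the sum of $s$ over all cuts between consecutive pieces, whether jobs or idle pieces. We first show $S=O(v^*)$. In an optimal plan, charge each set-up to the first unit of its lot, and charge each unit its holding cost.

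A job that is first in its product, or is costly, is charged at least $s$ or has $g\ge s$. Any other job either follows a costly job or forms a non-idle segment with the possibly empty idle piece before it. A non-idle segment is charged at least $s$. There are at most two cuts per job, so $S=O(v^*)$.

For an idle piece, one lot in period $f$ is optimal, because no later set-up saves more than $s$. Splitting the optimal plan at the cuts shows that $v_J$ plus the cost of these single lots is at most $v^*+S$. Add the single lots to the given plan, ignoring capacity for now. The total cost is at most $v^*+S+O(\varepsilon)v^*$.

Treat the cuts from left to right. Consider a cut between $J$ and $J^+$, where $J$ is closed and $J^+$ is idle or costs at most $Bs$. The first lot of $J^+$ is made by time $t$. It has at most $3y$ units, since otherwise (C2) would force a holding cost above $hyB^2\Delta=Bs$, and would also contradict idleness.

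Spread this lot proportionally over the current production of the $By$ units in (C1). Due dates are met, and one set-up is saved. Holding cost rises by at most $3\varepsilon s$ plus $3\varepsilon$ times the current holding cost of $J$.

The total increase $Z$ satisfies $Z\le O(\varepsilon)v^*+3\varepsilon Z$, so $Z=O(\varepsilon)v^*$. Every idle piece is moved. Each unit directly hosts at most $3\varepsilon$ units, so the loads of the given plan grow by a factor of at most $1/(1-3\varepsilon)$.

At an untreated cut, $J$ is costly or $J^+$ costs more than $Bs$. There, $s$ is $O(\varepsilon)$ times the sum of $g(J)$ and the costs of $J$ and $J^+$. Hence the savings are at least $S-O(\varepsilon)v^*$. ∎

For job $j$, put $L_j=s_j/(h_jp_j)$. Since $\Phi+g\le2Ms$, the plan $X^0$ makes at least half of the job in $[b_j-4ML_j,b_j]$. Therefore, for every interval $I$ of periods,
$$\sum\{p_j:\ b_j\in I,\ L_j\le|I|\}\le10M|I|.\tag{3.1}$$

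### Rounding the demands

Let $q=M^3B^{2B+2}$, and guess $q_0\in\{MB^{2k}:1\le k\le B\}$. For a job, put $x=p/q$ and $z_0=\min\{x,\ \varepsilon/n_J,\ \varepsilon s/(hT)\}$.

The job's grid consists of the multiples of $x$ from $q_0x$ to $p$, and the numbers $q_0x(1+1/q_0)^{-k}$, $k\ge1$, down to the first that is at most $z_0$. Round every positive cumulative demand $z$ up to the grid. The result is at most
$$\psi(z)=\min\{p,\ (1+1/q_0)z+z_0\}.$$
From now on, due dates and holding costs refer to rounded demands, while $b$ is unchanged. This omits a constant $c_0\ge0$ from the cost of every plan. The spread is now at most $2Ms$.

The first $q_0x\le\varepsilon$ units form the job's *head*. The rest consists of *batches* of size $x$, each with one due date. Positive cumulative demands before $b$ lie between $z_0/2$ and $\min\{p,2Ms/h\}$. The ratio of these bounds is polynomial, so a job has $O_\varepsilon(\log n)$ due dates.

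The *price* of a job and its batches is $\sigma=s/x$. A batch due in period $r$ satisfies $h(b-r)q_0x\le2Ms$. Hence
$$b-r\le\sigma/h\qquad\text{and}\qquad L\le\sigma/h.\tag{3.2}$$

A *head plan* selects some due dates of the head, including the first. Each head unit joins a lot at the latest selected date not after its own, called the lot's *nominal period*. The plan pays $s$ per lot and holding from the nominal periods. A job has polynomially many head plans.

Heads compete seriously for capacity only because production cannot precede period 1. To control this, call the numbers $\min\{T,\lfloor(1+\varepsilon)^k\rfloor\}$, $k\ge0$, *checkpoints*. There are $d=O_\varepsilon(\log n)$ of them. The *usage* $U_c$ is the total head volume with nominal period at most $c$.

For each checkpoint $c$, guess a multiple $G_c\in[0,3c]$ of $\varepsilon c$. There are polynomially many guesses. Introduce a costless *filler* product whose cumulative demand at $c$ is $\max_{c'\le c}(G_{c'}-\varepsilon c')^+$. Split its demands into batches of size at most $\varepsilon$ and price 0.

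**(RP)** Choose a head plan for each job, and place each batch in a period no later than its due date. The batches of a job placed in one period form a lot, which pays set-up and holding costs. The last head lot may *ride* on a lot of at least $Bq_0$ batches of its job made by its nominal period. It then pays the additional holding cost instead of a set-up. Only batches count toward loads.

**Proposition 3.3:**

(a) For some guess, (RP) has a solution $X^*$ with overtime $4\varepsilon$, usages $U_c\le\min\{G_c,2c\}$, and cost $\hat v$ satisfying $\hat v+c_0\le(1+O(\varepsilon))v_J$.

(b) A solution of cost $v$ with overtime $O(\varepsilon)$ and $U_c\le G_c+O(\varepsilon)c$ yields a plan for (JP) with overtime $O(\varepsilon)$ and cost at most $(1+O(\varepsilon))v+c_0$.

**Proof:** (a) In an optimal plan for (JP), replace each positive cumulative production $z$ by $\psi(z)$. This meets the rounded demands with no new set-up and with overtime $2\varepsilon$. A job's true cost rises by at most $(Ms+\text{its holding cost})/q_0+\varepsilon s$.

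Let $G_c$ be the head volume made by period $c$, rounded up to a multiple of $\varepsilon c$. The filler then fits fractionally into the room used by heads. Proposition 2.1 places every batch in one of the periods it already uses.

Move each head unit to the latest set-up used by its head that meets its due date. Then delay each head lot to its first due date. Neither usage nor holding cost increases.

At most one set-up of a job is shared by its head and its batches. A ride preserves this sharing unless a lot of the transformed plan ends at a position in $(q_0x,(B+1)q_0x)$. In that case an original lot ends in $(q_0x/2,2Bq_0x)$. These intervals are disjoint for the $B$ values of $q_0$. For one value, the extra set-ups therefore cost at most $\varepsilon v_J$.

(b) Riding lots increase loads by a factor of at most $1+\varepsilon$. Give each other head lot, with nominal period $\tau$, the window
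$$[\tau-(\varepsilon/M)(b-\tau+L),\ \tau]\cap[1,T].$$
Moving within these windows costs a job at most $(\varepsilon/M)(\Phi+\text{head holding cost}+s)$. This is $O(\varepsilon)$ times its cost.

Offer these lots the filler's room plus $O(\varepsilon)$ per period. We check Hall's condition for an interval $I$.

*Case 1:* $I=[1,t]$. There is a checkpoint $c\in[t,(1+\varepsilon)t]$. The demand is at most $U_c$, and the filler made by $t$ is at least $G_c-\varepsilon c-2(c-t)$.

*Case 2:* $1\notin I$. A lot with window in $I$ has $b-\tau+L<MB|I|$. By (3.1), the corresponding jobs have volume at most $20M^2B|I|$. Since $q_0/q\le\varepsilon^2/M^2$, their heads have volume at most $20\varepsilon|I|$.

Proposition 2.1 now places each head lot in one period. ∎

We fix the guess in (a) for the remaining analysis.

## 4. Error Bounds for the Band Problems

Let batch $u$ have size $x_u$, price $\sigma_u$ and due date $r_u$. Its unit holding cost when placed in period $t$ is $a_u=h(r_u-t)$. Put $\Gamma=B^2$, $\rho=q\Gamma B$, $R=2^\rho$ and $\lambda_k=2^oR^k$, where $o\in\{0,\dots,\rho-1\}$ is guessed.

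In band $k$, a job or batch is *background* if $\sigma\le\lambda_k$, *own* if $\lambda_k<\sigma\le\lambda_{k+1}$, and *absent* otherwise. We use the bands from the lowest with an own job to the first for which $\lambda_{k+1}$ bounds all prices and all $h_iT$. There are polynomially many.

**(BP$_k$)** Choose head plans for the own jobs, and either place or *reject* each own or background batch.

- Rejection costs $\Gamma\lambda_{k+1}$ per unit.
- Own jobs pay as in (RP) for their heads and placed batches.
- A placed background batch pays nothing if $a_u\le\lambda_k$, and $a_u+\Gamma\lambda_k$ per unit otherwise.

Let $V_k$ be the volume of the own batches. Define $X_k^*$ from $X^*$ by rejecting the batches with $a_u>\lambda_{k+1}$ and cancelling rides that become invalid.

**Proposition 4.1:** For some $o$,
$$\sum_k\text{cost}(X_k^*)\le(1+O(\varepsilon))\hat v\qquad\text{and}\qquad\sum_k\lambda_kV_k\le2\varepsilon\hat v/\Gamma.$$

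**Proof:** With $a_u$ taken from $X^*$, put
$$\Theta=\sum_ux_u\sum\{\lambda_k:\ k\in\mathbb Z,\ \lambda_k<\max(\sigma_u,a_u)\}.$$
Each cost of $X^*$ is paid in at most one band. Rejections, cancelled rides and the charges $\Gamma\lambda_k$ add $O(\Gamma\Theta)$. Also $\sum_k\lambda_kV_k\le\Theta$.

The powers of two below a number sum to at most twice that number. So the average of $\Theta$ over $o$ is at most $2q\hat v/\rho=2\varepsilon\hat v/\Gamma$. ∎

We fix this $o$. The next proposition shows that a little overtime keeps a conflict between two placements from spreading.

**Proposition 4.2:** Let $X$ and $Y$ be partial placements with overtimes $\beta$ and $\beta+2\varepsilon$. Let $S$ contain all batches not placed by $X$. We can find $S'\supseteq S$ with $\text{vol}(S')\le3B\,\text{vol}(S)$ such that following $Y$ on $S'$ and $X$ elsewhere gives overtime $\beta+2\varepsilon$.

**Proof:** Start with $S'=S$. While a period exceeds the bound, add to $S'$ a batch outside $S'$ located there. One exists because $Y$ satisfies the bound.

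Compare the final loads with the loads under $X$ of the batches outside $S$. The total gain is at most $\text{vol}(S)$. A period in which no batch was selected has nonnegative gain. Any other period ends above $C_t+\beta+\varepsilon$, and so gains at least $\varepsilon$. There are at most $B\,\text{vol}(S)$ such periods, and each contributes at most 2 to $\text{vol}(S'\setminus S)$. ∎

**Proposition 4.3:** Solutions $X_k$ of the band problems with overtime $\beta\ge6\varepsilon$ can be combined into a solution of (RP) with the same head plans and overtime $\beta+2\varepsilon$. Its cost is at most $(1+O(\varepsilon))\sum_k\text{cost}(X_k)+O(\varepsilon)\hat v$.

**Proof:** Start with a placement $Y$ of all batches with overtime $6\varepsilon$, found by linear programming and Proposition 2.1. Visit the bands from highest to lowest.

At band $k$, let $F_k$ consist of the absent batches and those with $a_u>\lambda_{k+1}$ in the current $Y$. Let $A_k$ be the batches rejected by $X_k$. Apply Proposition 4.2 to $X_k$, $Y$ and $S=F_k\cup A_k$. This gives a set $S_k'$ and the next $Y$. The overtime does not accumulate.

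The set $F_k$ is empty in the highest band, and $F_k\subseteq F_{k-1}$. If $P_k$ is the background volume that $X_k$ places at positive cost, then
$$\text{vol}(F_{k-1})\le3B\,[\text{vol}(F_k)+\text{vol}(A_k)]+V_k+P_k.$$
Multiply by $\lambda_k=\lambda_{k+1}/R$ and sum over $k$. Since $R\ge6B$,
$$\sum_k\lambda_{k+1}\text{vol}(S_k')\le6B\sum_k\big[\lambda_{k+1}\text{vol}(A_k)+\lambda_kP_k+\lambda_kV_k\big]\le O(\varepsilon)\Big[\sum_k\text{cost}(X_k)+\hat v\Big].$$

It remains to bound the extra cost by three times the left side. For a batch $u$ of a job, let $k$ be the last band visited with $u\notin F_k$. Either $u$ is own in that band or it ends with $a_u>\lambda_k$. If $u\notin S'_k$, then $X_k$ pays its final holding cost. Otherwise that cost is at most $\lambda_{k+1}x_u$.

Finally, an own job of band $k$ does not move after that band. Each of its batches in $S_k'$ adds at most one set-up and cancels at most one ride. This costs at most $2\lambda_{k+1}x_u$. ∎

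## 5. Algorithms to Solve the Band Problems

Fix a band, scale costs so that $\lambda_k=1$, and write $V=V_k$. Every solution costs at least $V/q$. Rejecting batches, including any cancellation of rides, costs at most $2\Gamma R$ per unit.

Let $\delta$ be sufficiently small in terms of $B,q,\Gamma,R$, and let $\delta'$ be sufficiently small in terms of $\delta$ and these constants. Both are powers of two depending only on $\varepsilon$.

### Cells and classes

Let $T'$ be the least power of two at least $T$. For an offset $0\le o'<T'$, repeatedly halve $[1-o',2T'-o']$. The resulting intervals are *cells*, on $\Lambda=\log_2T'+2$ levels.

For a background batch, let $\omega_u$ be the number of periods in which it can be placed at zero cost. Its *length* $\ell$ is the largest power of two at most $\max\{1,\delta\omega_u\}$. The length of an own job is defined in the same way, with $\min\{1/h_j,T\}$ in place of $\omega_u$.

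A *class* consists of all background batches, or all own jobs, with the same length $\ell$ and with $r_u$, respectively $b_j$, in the same cell of that length. *Its cells* are that cell and those of the $\lceil4R/\delta\rceil$ preceding cells of length $\ell$ that meet $[1,T]$. Their union is its *range*. By (3.2), $X_k^*$ places each batch within its class's range. Write $V(\mathcal C)$ for the batch volume of class $\mathcal C$.

The *date* of an own lot is the earliest of its batches' due dates and its rider's nominal period. The date of a background batch is its due date.

In a *windowed solution*, each own lot and each placed background batch has a window containing its period. The window is an initial part of a cell of its class, intersected with $[1,T]$, and ends by its date. Costs are charged as if production occurred in the window's first period. Lots of a job may share a period, each paying a set-up. Each class uses $O_\varepsilon(1)$ windows.

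**Proposition 5.1:** There is a dynamic program of polynomial size and depth $O(\log n)$ with these properties:

(a) Each of its solutions yields a windowed solution with the same head plans, overtime $O(\varepsilon)$, and cost at most the solution's value.

(b) One of its solutions has the head plans of $X_k^*$ and value at most $(1+\varepsilon)\,\text{cost}(X_k^*)$.

**Proof:** *Step 1: units of room.* Let $n_b$ be the number of batches. We distinguish $O(B^2)$ kinds of unit.

- Background batches use units of size $\delta'/T$.
- An own lot of volume $z\le\varepsilon$ uses $\lceil z/\xi\rceil$ units of size $\xi=\delta'\min\{1,V\}/n_b$.
- An own lot of volume in $(\varepsilon,2]$ uses one unit, whose size is its volume rounded up to a multiple of $\varepsilon^2$.

Each period in $[1,T]$ chooses a supply of units of total size at most $C_t+O(\varepsilon)$. Only polynomially many units of any kind can be needed, so there are polynomially many choices. The units occupied by the own lots of $X_k^*$ have total size at most $2V$.

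Each class will choose an *option*, which requests units in windows.

*Step 2: background options.* For each cell of $\mathcal C$ inside $[1,T]$, an option reserves a multiple of $\delta'V(\mathcal C)$, at most $V(\mathcal C)$, rounded up to whole units. Its cost is that of the cheapest fractional assignment of the batches to rejection or to reservations in cells ending by their due dates. There are $O_\varepsilon(1)$ options.

We show that options can represent $X_k^*$ at no extra cost. Give a batch placed in $t$ the interval $[\min\{t,r_u-\omega_u+1\},r_u]$. No period there is more expensive than $t$. Trim the interval to whole cells of length $\ell$, which removes at most a fraction $\delta$ at each end.

If the trimmed interval lies in $I$, then $t$ is within $2\delta|I|$ of $I$. Hall's condition therefore holds with the old background loads plus $8\delta$ per period.

Next we bound the effect of rounding up the reservations. Background batches with $\omega_u\le w$ that are due in a given interval of length $w$ have volume $O(Mw)$. Indeed, those with $\omega_u=r_u$ are due by period $w$. The others have $1/h<w$, so (3.1) and (3.2) apply.

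Taking $w=O(R|P|/\delta)$ shows that rounding adds $O(\delta'MR^2/\delta^2)|P|\le\varepsilon|P|$ to the reservations inside any cell $P\subseteq[1,T]$. Rounding to whole units adds at most $\varepsilon$ in total. Thus $O(\varepsilon)$ extra supply per period serves all background requests.

*Step 3: own options.* Call an own class *severed* if the smallest cell containing its range is longer than $\ell/\delta'$. For a random offset, a given job's class is severed with probability $O(R\delta'/\delta)\le\delta$. Choose an offset for which severed classes have volume at most $\delta V$. These classes reject all batches and only choose head plans; we regard each as having one cell.

For any other own class, put each job's batch volume as a weight on each of its due dates. Choose a list $\mathcal D(\mathcal C)$ of $O_\varepsilon(\log n)$ dates such that every interval avoiding the list has weight at most $\delta'V(\mathcal C)$. Include the last period of each cell of the class.

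An option specifies $O(1/\delta')$ windows in each cell, ending at list dates, and the number of units of each kind requested in each window. There are polynomially many options.

Given an option, a job has polynomially many ways to choose its rejections, lots, windows, head plan and ride. We combine the jobs along a balanced binary tree, recording the $O_\varepsilon(1)$ request totals. An own request may remain unserved, at a penalty of $2\Gamma R$ times its size.

To represent $X_k^*$, consider the lots of $\mathcal C$ in one cell, and cap their dates at the cell's end. Greedily select $O(1/\delta')$ list dates, including the cell's end. Choose them so that the lots dated before the first, or strictly between two consecutive ones, have volume at most $2\delta'V(\mathcal C)$. Reject the lots dated before the first. End every other lot's window at the latest selected date not after its own.

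These windows are nested, and each lot was originally made by its date. Hence, for each kind, the units originally occupied serve all requests, except for at most the requirement of the lots strictly between two selected dates. Over all kinds, cells and classes, the rejected and unserved volume is $O(\delta'B^2R/\delta)V\le\delta V$. Charging at the starts of windows adds at most $2\delta V$ to the cost.

*Step 4: compressing spare units.* Fix an own kind. Rank the units occupied by $X_k^*$ in time order, and consider the matching of unit requests from Step 3.

If a matched request's window contains the ranks $(\alpha,\beta]$, round $\beta$ down to a multiple $\beta'$ of the largest power of two at most $\max\{1,\delta(\beta-\alpha)\}$. Requests whose shortened ranges lie in a rank interval $I$ were matched within an interval of length at most $|I|/(1-\delta)$. By Hall's condition and integrality of matchings, a fraction $1-\delta$ can be matched within their shortened ranges.

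Let cell $P$ contain the $N_P$ ranks $(\alpha_P,\beta_P]$. Unmatch its first $\lfloor\delta N_P/\Lambda\rfloor$ units. Over all cells this loses at most a fraction $\delta$ of the units.

A unit of $P$ is *exported* if its request belongs to a cell strictly containing $P$. Its *mark* is $\min\{\beta',\beta_P\}$. Such a request has $\alpha\le\alpha_P$ and $\beta'-\alpha_P>\delta N_P/\Lambda$.

If $Y\le\beta'-\alpha_P<2Y$, then $\beta'$ is a multiple of a power of two exceeding $\delta Y/2$. So there are $O(1/\delta)$ marks for each doubling of $Y$, and at most $D=O_\varepsilon(\log\Lambda)$ marks in $P$.

Let $\mathcal L_P$ be the union of the lists of the own classes having a cell that strictly contains $P$. It has $O_\varepsilon(\log^2n)$ elements. *Label* an exported unit with the first date in $\mathcal L_P$ at or after the period of the unit at its mark. The label is no earlier than the exported unit's period and no later than the end of its request's window. Labels never decrease on passing to a parent cell, because marks grow and lists shrink.

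Working upward, discard fewer than $e_P=\lceil\delta N_P/(D\Lambda)\rceil$ units of each label at $P$, so that all multiplicities are multiples of $e_P$. This again loses at most a fraction $\delta$ of the units.

The exports of $P$ now form a *stock*: at most $D$ labels from $\mathcal L_P$, with multiplicities that are multiples of a common integer $e$ and at most $eD\Lambda/\delta$. The number of stocks is $\text{poly}(n)\cdot(\log n)^{O_\varepsilon(\log\log n)}$, which is polynomial.

*Step 5: the recursion.* A state of cell $P$ records:

- the options of classes having both a cell inside $P$ and a cell outside $P$;
- the number of spare background units in $P$;
- one stock for each own kind.

Only $O_\varepsilon(1)$ background classes per level are recorded, each with $O_\varepsilon(1)$ options. A recorded own class satisfies $\ell\le|P|<\ell/\delta'$, so there are $O_\varepsilon(1)$ of them. The number of states is therefore polynomial.

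At a single period, the available units are its supply, labelled by that period. At a larger cell $P$, they are the spare units of two child states with consistent options. Choose options for the classes having $P$ as a cell, and serve their requests in $P$. All background requests must be served. An own request needs a label no later than the end of its window, or else pays the penalty.

The remaining units may be discarded or have their labels raised, to form the stocks of $P$. The cheapest such transition is a flow problem. Each class's cost is added at the smallest cell containing its range.

Steps 2 to 4 give a solution of value at most $\text{cost}(X_k^*)+O(\delta\Gamma R)V$. This proves (b).

For (a), every served request receives a distinct actual unit inside its window. Reject the unserved lots larger than $\varepsilon$. The smaller lots and the background batches are assigned fractionally to periods or to rejection. Proposition 2.1 makes this assignment integral. ∎

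### Mixing solutions

The bands are still linked by the usage constraints. For large bands we meet these constraints by linear programming, which requires that mixtures of solutions can be realized.

Let $\Xi$ be a sufficiently large multiple of $\log n$, with the multiple depending on $\varepsilon$. Call the band *large* if $V\ge\Xi^{6/\delta+6}$, and *small* otherwise.

**Proposition 5.2:** Consider at most $d+1$ windowed solutions $X^i$ of a large band, with overtime $O(\varepsilon)$ and weights $\alpha_i\ge\varepsilon/(d+1)$ summing to 1. Let $\bar c$ be their average cost. In polynomial time we can fix the treatment of all batches, with overtime $O(\varepsilon)$, and give each own job a distribution over head plans. The expected cost is at most $(1+\varepsilon)\bar c$, and the expected usages equal the average usages. Jobs with random head plans do not ride.

**Proof:** A background batch placed at zero cost in the cheapest $X^i$ takes that period and window as its *home*. Batches without a home have volume at most $(q+1)\bar c$.

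Apply Proposition 4.2 with the homes as $X$ and each $X^i$ as $Y$. In the modified $X^i$, every batch is either at home or *away*, meaning treated as before. The away volume is at most $3B(q+1)\bar c$, and the cost has not risen.

Let $\mu(t)$ be the average volume of away batches that are placed in $t$ or have home $t$. Then $\mu(t)\le4$ and $\sum_t\mu(t)=O_\varepsilon(\bar c)$. The *mass* of an interval is its total $\mu$, and the mass of a class is that of its range.

Choose $K\in\{\Xi^{6},\Xi^{12},\dots,\Xi^{6/\delta}\}$ so that classes with mass in $(K,K\Xi^6]$ contain at most a fraction $\delta$ of the average away volume. Call classes of smaller mass *low* and those of larger mass *high*.

Cut the horizon into *parts* whenever the cumulative mass passes a shifted multiple of $K/\delta$. Each part has mass at most $K\Xi$. For some shift, low classes whose range meets two parts contain at most a fraction $\delta$ of the average away volume.

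*Drop* these classes and the intermediate ones: reject their away batches in every $X^i$. The average cost rises by at most $\varepsilon\bar c/2$.

We now define agents. Each part controls the undropped low classes inside it, and the dropped background batches whose homes lie in it. Every other own job or background batch is its own agent. An agent chooses an index $i$ and follows $X^i$.

The endpoints of all windows used by high classes divide the horizon into *gaps*. A part choosing $i$ *offers* the room that high classes occupy in its periods under $X^i$. A high agent choosing $i$ *asks* for room in the gaps where $X^i$ places it. Room is counted separately for each rounded lot size above $\varepsilon$, and by total volume for everything smaller.

Each period lies in $O_\varepsilon(\Lambda)$ ranges, so there are $O_\varepsilon(\Lambda\bar c)/(K\Xi^6)$ high classes. Each uses $O_\varepsilon(d)$ windows. Hence there are at most $\bar c/(K\Xi^4)+\Xi$ pairs of a gap and a kind of room.

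Consider the linear program in which each agent chooses a distribution over indices. Require offers to equal asks for each pair, require usages to equal their averages, and minimize cost. The weights $\alpha_i$ are feasible. At an optimal vertex, at most $\nu=\bar c/(K\Xi^4)+2\Xi$ agents are undecided.

An undecided agent keeps its distribution for head plans and cancels its rides. For its batches, it uses the index in its support with the least batch cost.

For a part, $\mu$ counts all placed own batches that it controls and all offered room that varies with $i$. Their volume is at most its mass divided by $\min_i\alpha_i$, hence at most $K\Xi^2$. Any other agent has volume at most $B$. Thus the imbalance between offers and asks, and the cost of cancelled rides, are both $O_\varepsilon(\nu K\Xi^2)$. Since $\bar c\ge V/q$, this is at most $\bar c/\Xi$.

Put the high lots and batches into the room offered in their gaps, and reject the excess. Use Proposition 2.1 for those of size at most $\varepsilon$. Each stays within its window, so only rejections add cost. The load of a period exceeds its load in the solution chosen by its part by $O(\varepsilon)$. ∎

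**Proof of Theorem 2:** Return to the original cost scale. Batches with price above $n_bv_0$ have total volume at most 1. All other jobs lie in $O_\varepsilon(\log n)$ bands, by the lower bound on $s_i$. So the own volume of all small bands together is $(\log n)^{O_\varepsilon(1)}$. Their usage can exceed $\varepsilon c$ at only $O_\varepsilon(\log\log n)$ checkpoints.

Combine the dynamic programs of the small bands along a balanced tree, and record their usages at these checkpoints. Raise each job's nonzero usage to at least $\varepsilon/n_J$. At each table entry, round up to a power of $1+\varepsilon/(2\Lambda')$, where $\Lambda'=O(\log n)$ is the total depth.

There are $(\log n)^{O_\varepsilon(\log\log n)}$ rounded vectors. Keep the cheapest solution for each. One retained solution costs at most $1+\varepsilon$ times the corresponding $X_k^*$ together, and exceeds their usage by at most $4\varepsilon c$ at every checkpoint.

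For each retained solution, find the cheapest convex combination of joint solutions of the large bands' dynamic programs, subject to total usage at most $G_c+4\varepsilon c$. Separation for the dual is the same dynamic program with modified costs of head plans. Hence a basic optimum, with at most $d+1$ positive weights, can be found in polynomial time [10].

Delete weights below $\varepsilon/(d+1)$ and renormalize. This increases cost and usage by a factor of at most $1+2\varepsilon$. Apply Proposition 5.1(a) to every band and Proposition 5.2 to every large band.

Now select the head plans by Proposition 2.1, with one coordinate for the head volume between each pair of consecutive checkpoints. Usage at $c$ rises by at most $2\varepsilon c$.

For the correct guesses and retained solution, the band solutions have overtime $O(\varepsilon)$ and usage at most $G_c+O(\varepsilon)c$. By Proposition 4.1, their total cost is at most $(1+O(\varepsilon))\hat v$. Propositions 4.3, 3.3(b) and 3.2 give the required plan. We try all guesses and return the cheapest plan that satisfies the overtime bound. ∎

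## 6. Forecast Errors

Theorem 2 gives a feasible plan for $\theta$ whose cost is close to the optimum at a slightly larger factor. This does not yet prove Theorem 1, because $v(\theta)$ may grow steeply throughout $[1,2]$. The next proposition handles that case, with an accuracy that may depend on the input.

**Proposition 6.1:** Let $X$ and $Z$ be plans for the same demands, where $Z$ has loads at most 4, and let $k$ be a positive integer. In time polynomial in their size and $k$, we can find a plan with loads at most $12/k$ above those of $X$. Its cost is at most the holding cost of $X$ plus $k\cdot\text{cost}(Z)$.

**Proof:** Divide each lot of $Z$ into $k$ equal consecutive pieces. Leave the first in the lot's period. Spread every other piece over the periods in which $X$ makes the preceding piece. All due dates are met.

Relative to $X$, the net effect is to move the production of each last piece to its period in $Z$. This adds at most $4/k$ to any load, and at most the holding cost of $Z$ to the holding cost. Proposition 2.1 places each piece in one period, with a further load of $8/k$. There are then at most $k$ set-ups per lot of $Z$. ∎

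**Proof of Theorem 1:** Assume $\varepsilon\le1$. Scaling a plan down shows that $v$ is nondecreasing on the interval of feasible factors. Put $W=v(1)\ge\sum_is_i$. If $W=0$, the problem is a linear program. Otherwise put
$$u(\theta)=\frac{v(\theta)}W,\qquad\gamma(\theta)=\frac{\varepsilon^2}{20\sqrt{u(\theta)}}.$$

For $l\ge0$, the feasible $\theta\in[1,2]$ with $(1+\varepsilon)^l\le u(\theta)<(1+\varepsilon)^{l+1}$ form an interval. Put into $E$ its points within $(\varepsilon^2/10)(1+\varepsilon)^{-l/2}$ of its right end. These lengths sum to less than $\varepsilon$. For a feasible $\theta\in[1,2]\setminus E$, the factor $(1+\gamma(\theta))\theta$ lies in the same interval as $\theta$. It is therefore feasible, and
$$v\big((1+\gamma(\theta))\theta\big)\le(1+\varepsilon)v(\theta).\tag{6.1}$$

The algorithm returns the cheapest feasible plan among the following, skipping infeasible subproblems. Let $u_0=(2000m/\varepsilon^3)^2$.

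*Plan 1.* Put $\gamma_0=\varepsilon^2/(20\sqrt{u_0})$. Apply Theorem 2 with accuracy $\gamma_0/m$ to the input demands multiplied by $1+\gamma_0$, and divide the plan by $1+\gamma_0$. The result respects all capacities. If $u(\theta)\le u_0$, then (6.1) bounds its cost by $(1+\varepsilon)^2v(\theta)$.

*Plan 2.* Minimize holding cost alone. This plan is always feasible and costs at most $v(\theta)+TW$. That suffices if $u(\theta)\ge T/\varepsilon$.

*Plan 3.* Apply Theorem 2 with accuracy 1 to half the input demands, and double the result. This gives a plan $Z$ with loads at most 4 and cost at most $4v(\theta/2)\le4W$.

For each integer $k$ from $24m$ to $500m\sqrt{T/\varepsilon}/\varepsilon^2$, minimize holding cost for the input demands multiplied by $1+24m/k$. Divide by this factor to obtain $X$. Its loads are at most $C_t-12/k$, so Proposition 6.1 gives a feasible plan.

If $u_0<u(\theta)<T/\varepsilon$, consider $k=\lceil24m/\gamma(\theta)\rceil$. By (6.1), the cost is at most
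$$(1+\varepsilon)v(\theta)+4kW\le\Big(1+\varepsilon+\frac{2000m}{\varepsilon^2\sqrt{u(\theta)}}\Big)v(\theta)\le(1+2\varepsilon)v(\theta).$$

Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

**Proof of Theorem 3:** (b) Minimum vertex cover in cubic graphs is APX-hard [1]. Given such a graph with $\nu$ vertices, arrange in time one gadget for each edge and then one for each vertex. The $g$th gadget has its own unit of quantity, $100^g$.

An edge has one period, of capacity 3 units. A vertex has two periods, of capacities 4.1 and 3 units, and a product with demands of 1 and 3 units in them. For each edge $e$ and endpoint $v$, add a product with three demands:

- one $e$-unit in the period of $e$;
- one $e$-unit in the first period of $v$;
- one $v$-unit in the second period of $v$.

Even with 5% overtime, all capacity before a gadget totals less than 0.1 of its unit. So each pair product needs two set-ups, and every plan costs at least $7\nu$.

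A vertex cover $U$ gives a feasible plan of cost $7\nu+|U|$. For $v\in U$, make the vertex product in two lots as it falls due. Make each pair product's first demand when due, and its last two in the first period of $v$. For $v\notin U$, make the vertex product in the first period. Make each pair product's first two demands in the edge period, and its last when due.

Conversely, take a plan of cost $7\nu+k$ with loads at most $1.05C_t$. Let $U$ contain the vertices whose vertex product has more than one set-up, or one of whose pair products has more than two. Then $|U|\le k$.

For $v\notin U$, the vertex product uses 4 of the fewer than 4.5 units available through its first period. Each pair product of $v$ therefore has a set-up in the second period, and makes its first two demands by the edge period. Both endpoints of an edge cannot do this, since fewer than 4 units are available by then. So $U$ is a cover. Every cover has at least $\nu/2$ vertices, and (b) follows.

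(a) In the instance for (b), raise all capacities to their maximum $C$. Add a product with demands $C-C_t$ and no set-up cost. Make its holding cost so large that no plan of cost at most $16\nu$ stores more than $0.05\min_tC_t$ of it. The optimum does not increase, and in any such plan the other products have loads at most $1.05C_t$.

(c) We adapt a construction of [14]. Consider three-dimensional matching with $\nu$ elements on each side and bounded occurrences. It is NP-hard to distinguish instances with a perfect matching from those where every matching misses a fixed fraction [19].

Create a period of capacity 2 for each triple. An element of the first side occurring $r\ge1$ times gives $r-1$ products of demand 2. Every other element gives one product of demand 1. All demand is due in the last period. A set-up costs 1 if the triple contains the product's element, and 2 otherwise.

A perfect matching gives cost $N=O(\nu)$. In a plan of cost $N+k$, all but at most $k$ products are made in one lot at cost 1. Consider only these products. Those of demand 2 leave at most $\nu+k$ periods for at least $2\nu-k$ of demand 1. So at least $\nu-2k$ periods hold two of the latter. Deleting at most $k$ triples with repeated first elements leaves a matching of size at least $\nu-3k$. ∎

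In (b) and (c), holding costs are zero. After the capacities are multiplied by 1.05, these instances therefore remain hard for every $\theta\in[1,1.05]$. A common forecast error does not help in either case.

## 7. Conclusions

With stationary costs and comparable capacities, the multiple product problem is hard to approximate only on a small set of demand levels. A common forecast error of fixed size makes exactly feasible, nearly optimal plans computable in polynomial time with probability as close to one as desired. This supports the view in [4] that imprecise demands make lot sizing easier, and extends it to any number of products.

The degree of the polynomial grows very rapidly with $1/\varepsilon$ and $m$, so the result classifies the problem and does not supply a practical method. We have not treated set-up times, backorders, multistage systems, or errors that are independent across periods. Nor do we settle whether (MP) has a constant-factor approximation on every instance without overtime.
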